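# Optimal absorbers in chaotic cavities and Coherent Perfect Absorption: matching bounds on the number of S-matrix zeroes below the real axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many zeroes of the scattering matrix of a chaotic cavity can be driven across the real axis by absorbers designed for that cavity. The cavity is an $N\times N$ GOE ($\beta=1$) or GUE ($\beta=2$) matrix with $M$ equivalent channels of coupling constant $g$. It contains at most $L$ absorbers of total strength at most $s$, with freely chosen coupling vectors. The maximal number of such zeroes, counted over the whole spectrum, has mean of the order
$$N\,\min\{1,\;g\min(s,L)/M\}^{\beta M/(\beta M+2)},$$
provided $M\le\sqrt N$ and this expression exceeds an absolute constant. Design therefore removes the need for perfect tuning, but no single absorber improves on the order $g/M$ of the fraction known for perfect tuning. The upper bound rests on an inequality between loss, delay times and the number of zeroes which holds for every cavity matrix without bound states.

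---

Random Matrix Theory (RMT) describes the scattering of waves by chaotic cavities, including cavities with localized losses [1]. One of its applications is to coherent perfect absorption (CPA) [2], in which a zero of the scattering matrix reaches the real energy axis and a suitably shaped incident wave is absorbed completely. CPA has been realized in disordered waveguides, microwave networks and chaotic enclosures [3–5]. Such experiments adjust parameters to the individual sample. This raises the question of how much can be gained by adapting the absorber to the cavity.

The RMT description of CPA began with the weak-coupling analysis of Li *et al.* [6]. Fyodorov, Suwunnarat and Kottos [7] gave the non-perturbative density of zeroes for one absorber and $M$ channels. They found that the fraction of zeroes below the real axis is exponentially small in $M$ unless the absorber is perfectly tuned, when it decays as $1/M$. They also estimated the least loss which produces a CPA state. Osman and Fyodorov [8] obtained all correlation functions of the zeroes for several absorbers and broken time-reversal invariance. In all these works the absorbers are statistically independent of the cavity. Bounds of another kind limit the absorption integrated over a band [9, 10], but they do not count zeroes.

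In this paper the absorbers are chosen after the cavity is known. We prove an upper bound on the number of zeroes that any such choice brings to or below the real axis, and we construct absorbers which attain it up to a constant factor. Unlike the formulas of [6–8], the bounds hold at finite matrix size, and they are uniform in the coupling and in the loss. To our knowledge this optimization problem has not been solved before.

We use the model of [7]. Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. The closed cavity is a self-adjoint $N\times N$ matrix $H$ over $\mathbb F$ with density proportional to $\exp(-\frac{\beta N}{4}\operatorname{Tr}H^2)$. The channel couplings form the matrix $W=\sqrt\gamma\,J$, where $\gamma>0$ and $J$ consists of the first $M$ columns of the identity. We put $\Gamma=WW^\dagger$ and $g=\frac12(\gamma+\gamma^{-1})$. The absorbers are the columns of an $N\times L$ matrix $\mathcal A$, and $\Gamma_A=\mathcal A\mathcal A^\dagger$. The scattering matrix obeys
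$$\det S(E)=\frac{\det(E-H-i\Gamma+i\Gamma_A)}{\det(E-H+i\Gamma+i\Gamma_A)}.\tag{1}$$
As in [7], the *zeroes* are the $N$ eigenvalues of $H+i\Gamma-i\Gamma_A$. We write $L_a$ for the number of them on or below the real axis, counted with multiplicity.

Almost surely the cavity has *no bound states*, meaning that $\mathcal H=H-i\Gamma$ has no real eigenvalue. Then the denominator of (1) never vanishes for real $E$, and without loss all zeroes lie above the real axis. As the loss is raised from $0$ to $\Gamma_A$, each of the $L_a$ zeroes therefore passes through a CPA.

For a single absorber of strength $\gamma_0$, independent of $H$, the fraction of zeroes near $E=0$ that lie below the axis is, for $\beta=2$ and $N\to\infty$ [7, 8],
$$\tilde\Pi=\frac{(g+1)^{M+1}-(g-1)^{M+1}}{2(M+1)(g+g_0)^M},\qquad g_0=\tfrac12(\gamma_0+\gamma_0^{-1}).\tag{2}$$
Our object is instead the maximum $L_a^{\max}$ of $L_a$, at given $H$, over all Hermitian matrices with
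$$\Gamma_A\ge0,\qquad \operatorname{rank}\Gamma_A\le L,\qquad \operatorname{Tr}\Gamma_A\le s,\tag{3}$$
where $L\geq1$ and $0<s\le\infty$. It is governed by the two parameters
$$x=\min\Big\{1,\ \frac gM\min(s,L)\Big\},\qquad \alpha=\frac{\beta M}{\beta M+2}.\tag{4}$$
Angular brackets denote averages. The letters $c,C$ stand for positive absolute constants which may change from line to line.

**Theorem 1.** *(i) If $M\le N/4$, then*
$$\langle L_a^{\max}\rangle\le CNx^\alpha+Ce^{-cN}.\tag{5}$$

*(ii) For each $0<\delta<1$ there are $c_\delta,C_\delta>0$, depending only on $\delta$, with the following property. Suppose that*
$$N\ge C_\delta M,\qquad N\ge M\min(M,g),\qquad Nx^\alpha\ge C_\delta.\tag{6}$$
*Then with probability at least $1-\delta$ some $\Gamma_A=\mathcal A\mathcal A^\dagger$ obeying (3) puts at least $c_\delta Nx^\alpha$ zeroes strictly below the real axis. The absorbers can be taken orthogonal to the channels, $W^\dagger\mathcal A=0$, and real when $\beta=1$.*

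We compare this with [7], assuming (6) wherever a lower bound is used. Since $2\ln M\le M+2$, we have
$$x\le x^\alpha\le e\,x\qquad\text{for } 1/M\le x\le1.\tag{7}$$

First, take one absorber of unrestricted strength. By (7) the optimal fraction of zeroes below the axis is of the order $\min(1,g/M)$. This is also the order of (2) at perfect tuning, $g_0=1$, so no single absorber overcomes the $1/M$ law. A fixed absorber, however, is perfectly tuned only at $E=0$, because the coupling constants grow as $(1-E^2/4)^{-1/2}$. Integrating (2) over the spectrum at $\gamma=\gamma_0=1$ gives a fraction of the order $M^{-3/2}$, which design improves by a factor $\sqrt M$.

Second, a designed absorber needs no perfect tuning. For fixed $g$, fixed $s=\gamma_0<1$ and large $M$, the optimal fraction is of the order $g\gamma_0/M$, whereas (2) is exponentially small.

Third, let $s_{\min}$ be the least total loss that produces a CPA. Taking $s=\lambda(M/g)N^{-1/\alpha}$ with $\lambda$ fixed and $N/M$ large gives $Nx^\alpha=\lambda^\alpha$, and $\alpha\ge1/3$. Hence, as $N/M\to\infty$ with $N\ge M\min(M,g)$,
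$$s_{\min}\asymp\frac Mg\,N^{-1-2/(\beta M)},\tag{8}$$
in the sense that the ratio of the two sides and its inverse are bounded in probability. For weak coupling, $\beta=1$ and fixed $M$, the estimate of [7] is $\gamma_0\sim\gamma N^{-2/M}$. Design lowers it by a factor of the order $N$, and no further.

**Perturbative estimate for a weakly open cavity.** We first explain the exponent $\alpha$ by a heuristic argument, which is not used in the proofs. To first order, the zero attached to an eigenvector $\psi_n$ of $H$ has imaginary part
$$Y_n=\psi_n^\dagger\Gamma\psi_n-\psi_n^\dagger\Gamma_A\psi_n.\tag{9}$$
A single absorber can share its strength $s$ among the levels in any proportion, and the narrowest levels are the cheapest to bring down. By the Porter–Thomas law, the narrowest fraction $p$ have widths of the order $\gamma(M/N)p^{2/(\beta M)}$. Their total cost is $s\sim\gamma Mp^{1/\alpha}$, so $p\sim(gs/M)^\alpha$.

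This argument misses the saturation at $s\sim L$. It also fails for overlapping resonances, where eigenvalues of the non-normal matrix $\mathcal H$ can move much further than (9) suggests. We therefore work with delay times in place of widths.

**Non-perturbative bounds for an arbitrary cavity.** In this part $H$ is any Hermitian matrix for which there are no bound states. Put $G(z)=(z-\mathcal H)^{-1}$ and $U_t=e^{-i\mathcal Ht}$. The lossless scattering matrix is $S_0=1-2iW^\dagger GW$, and its Wigner–Smith matrix is
$$Q(E)=-iS_0^\dagger\,\frac{dS_0}{dE}=2W^\dagger G^\dagger GW.\tag{10}$$
The eigenvalues $\tau_1(E)\ge\dots\ge\tau_M(E)>0$ of $Q$ are the proper delay times. Define
$$\tau_{\max}=\max_E\tau_1(E),\quad t_*=\Big\|\int_0^\infty U_t^\dagger U_t\,dt\Big\|,\quad \mathcal N(\tau)=\int\frac{dE}{2\pi}\sum_j\big(\tau_j(E)-\tau\big)_+.\tag{11}$$
Here $t_*$ is the longest mean lifetime of a state in the cavity, and $\mathcal N(\tau)$ measures the number of states delayed by more than $\tau$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

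**Theorem 2.** *Let the cavity have no bound states, and let $\Gamma_A\ge0$ be any Hermitian matrix, with eigenvalues $\gamma_l$.*

*(a) The least value of $\operatorname{Tr}\Gamma_A$ compatible with $L_a\ge1$ is exactly $2/\tau_{\max}$.*

*(b) We have $t_*\le\tau_{\max}$ and*
$$L_a\le\Big(1+\frac{\sqrt5}{2}\Big)\,t_*\operatorname{Tr}\Gamma_A.\tag{12}$$
*The constant $1+\sqrt5/2\approx2.12$ cannot be replaced by a number below $2$.*

*(c) If $h>0$ and $\|H\|\le h$, then for every $\tau>0$*
$$L_a\le72\,\mathcal N(\tau)+\Big(432\,\tau+\frac{4\gamma}{h^2}\Big)\sum_l\min(\gamma_l,h).\tag{13}$$

Part (a) is a stability radius in the sense of [11], and its proof uses the minimal semidefinite mapping of Mehl, Mehrmann and Sharma [12]. Parts (b) and (c) use a Lyapunov matrix, as the classical inertia theorems do [13].

Taking adjoints, $L_a$ is the number of eigenvalues of $\mathcal H+i\Gamma_A$ in the closed upper half-plane. For real $E$ consider
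$$D(E)=i(G-G^\dagger)=2G\Gamma G^\dagger=2G^\dagger\Gamma G.\tag{14}$$
By (10), its non-zero eigenvalues are the $\tau_j(E)$.

*Proof of (a).* The last form of (14) gives
$$\tau_{\max}=\max_{E\in\mathbb R,\ \|\psi\|=1}\ \frac{2\,\psi^\dagger\Gamma\psi}{\|(E-\mathcal H)\psi\|^2}.\tag{15}$$
If $L_a\ge1$, continuity gives $\lambda\in(0,1]$, a real $E$ and a unit $\psi$ with $(E-\mathcal H)\psi=i\lambda\Gamma_A\psi$. Multiplying by $\psi^\dagger$ and taking imaginary parts, we get $\psi^\dagger\Gamma\psi=\lambda\psi^\dagger\Gamma_A\psi$. Hence $\|(E-\mathcal H)\psi\|^2\le\|\Gamma_A\|\,\psi^\dagger\Gamma\psi$, and so $\operatorname{Tr}\Gamma_A\ge\|\Gamma_A\|\ge2/\tau_{\max}$.

Conversely, let $(E,\psi)$ attain (15). Optimality in $E$ forces $E=\psi^\dagger H\psi$. The vector $\chi=-i(E-\mathcal H)\psi$ then satisfies $\chi^\dagger\psi=\psi^\dagger\Gamma\psi>0$. The matrix $\Gamma_A=\chi\chi^\dagger/(\psi^\dagger\Gamma\psi)$ maps $\psi$ to $\chi$, so $E$ is a zero, and its trace is $2/\tau_{\max}$. ∎

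The other two parts need a counting lemma.

**Lemma 3.** *Let $B+B^\dagger=-2\Sigma\le0$, let $0\le X\le t_0$, and put $Y=-(B^\dagger X+XB)$. Let $\Delta$ be any matrix. Let $P$ be the orthogonal projector onto an invariant subspace of $B+\Delta$ on which all eigenvalues have non-negative real part, and put $P'=1-P$. Then*
$$\operatorname{Tr}P\Sigma\le\operatorname{Re}\operatorname{Tr}P\Delta,\qquad \operatorname{Tr}PY\le t_0\big(2\operatorname{Re}\operatorname{Tr}P\Delta+\|P'\Delta P\|_1\big).\tag{16}$$

*Proof.* The sum of the eigenvalues on the subspace is $\operatorname{Tr}P(B+\Delta)$, which gives the first inequality. Invariance means that $P'BP=-P'\Delta P$. Therefore
$$\operatorname{Tr}PY=-2\operatorname{Re}\operatorname{Tr}(PXBP)=2\operatorname{Tr}(PXP\,\Sigma)+2\operatorname{Re}\operatorname{Tr}(PXP'\,\Delta P).$$
It remains to use $PXP\le t_0P$ and $\|PXP'\|=\|P(X-t_0/2)P'\|\le t_0/2$. ∎

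We also need to convert delay times into decay. Since $iG(E)=\int_0^\infty e^{iEt}U_t\,dt$ and $D(E)=O(E^{-2})$, Fourier inversion gives
$$U_t=\int\frac{dE}{2\pi}\,e^{-iEt}D(E)\quad(t\ge0),\qquad\text{in particular}\quad\int\frac{dE}{2\pi}\,D(E)=1.$$
Split $D=D_1+D_2$ with $D_1=\min(D,\tau)$ and $D_2=(D-\tau)_+$, and split $U_t=U_t^{(1)}+U_t^{(2)}$ accordingly. The matrix $Z=\int D_2\,dE/2\pi$ satisfies $0\le Z\le1$ and $\operatorname{Tr}Z=\mathcal N(\tau)$. For every vector $\psi$,
$$\int_0^\infty\|U_t^{(1)}\psi\|^2dt\le\tau\|\psi\|^2,\qquad\|U_t^{(2)}\psi\|^2\le\psi^\dagger Z\psi.\tag{17}$$
The first bound follows from Plancherel's theorem and $D_1^2\le\tau D$. The second follows from the Cauchy–Schwarz inequality $|\phi^\dagger U_t^{(2)}\psi|^2\le(\phi^\dagger Z\phi)(\psi^\dagger Z\psi)$.

From now on $P$ projects onto the invariant subspace of $-i\mathcal H+\Gamma_A$ belonging to the closed right half-plane, so that $\operatorname{Tr}P=L_a$.

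*Proof of (b).* For $\tau=\tau_{\max}$ we have $Z=0$, and (17) gives $t_*\le\tau_{\max}$. Apply Lemma 3 with $B=-i\mathcal H$, $\Delta=\Gamma_A$ and $X=\int_0^\infty U_t^\dagger U_t\,dt$, for which $Y=1$. Put $a=\operatorname{Tr}P\Gamma_A$ and $b=\operatorname{Tr}P'\Gamma_A$. Then $\|P'\Gamma_AP\|_1\le\sqrt{ab}$, so
$$L_a\le t_*\big(2a+\sqrt{ab}\big)\le\big(1+\sqrt5/2\big)\,t_*\,(a+b).$$
The example $N=M=1$, $\Gamma_A=\gamma$ has $L_a=1$ and $t_*=1/(2\gamma)$, so the constant is at least $2$. ∎

*Proof of (c).* Rescale the energy so that $h=1$. We pass to resolvents, on which even a very strong absorber has a bounded effect.

Put $B_0=-i\mathcal H+2i=i(2-H)-\Gamma$. Since $2-H\ge1$, we have $\|(B_0+A)^{-1}\|\le1$ for every Hermitian $A$. Let
$$R=B_0^{-1},\qquad\Delta=(B_0+\Gamma_A)^{-1}-R,\qquad\sigma=\sum_l\min(\gamma_l,1).$$
Add the rank-one spectral components of $\Gamma_A$ one at a time. The $l$-th changes the inverse by a matrix of rank at most one and norm at most $\min(\gamma_l,2)$. Hence $\|\Delta\|_1\le2\sigma$. Adding $2i$ and inverting preserve the closed right half-plane, so $P$ satisfies the hypothesis of Lemma 3 for $R+\Delta$. Also $R+R^\dagger=-2R^\dagger\Gamma R$.

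Take $X=\int_0^{4\tau}(1-\frac t{4\tau})\,U_t^\dagger U_t\,dt$, so that $0\le X\le2\tau$. Integration by parts and (17) give
$$Y_0:=-(B_0^\dagger X+XB_0)=1-\frac1{4\tau}\int_0^{4\tau}U_t^\dagger U_t\,dt\ \ge\ \frac12-2Z.$$
Moreover $-(R^\dagger X+XR)=R^\dagger Y_0R$. Lemma 3 with $B=R$ now yields
$$\operatorname{Tr}PR^\dagger\Gamma R\le2\sigma,\qquad\tfrac12\|RP\|_2^2-2\mathcal N(\tau)\le\operatorname{Tr}PR^\dagger Y_0R\le12\tau\sigma.$$
Finally, $\|2-H\|\le3$ and $\Gamma^2=\gamma\Gamma$ imply
$$L_a=\|B_0RP\|_2^2\le18\|RP\|_2^2+2\gamma\operatorname{Tr}PR^\dagger\Gamma R\le72\,\mathcal N(\tau)+432\,\tau\sigma+4\gamma\sigma.\qquad∎$$

**Long delay times in the random matrix model.** To use (13) we must bound $\mathcal N(\tau)$. The distribution of proper delay times is known in the bulk as $N\to\infty$, for ideal [14] and non-ideal [15] channels. We need an estimate at finite $N$ which covers all energies and is uniform in $M$ and $\gamma$.

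**Proposition 4.** *There is an absolute constant $C_0\geq1$ such that, for $M\le N/4$ and all $\tau>0$,*
$$\big\langle\mathcal N(\tau)\,\mathbf 1_{\|H\|\le3}\big\rangle\le N\Big(\frac{C_0\,gN}{M\tau}\Big)^{\beta M/2}.\tag{18}$$

*Proof.* We close the channels with a random mirror. Long-delayed waves then become eigenvectors that are small at the channels, and we show that such eigenvectors are rare. The first step combines scattering quantization [16] with spectral averaging [17].

*Step 1: closing the cavity.* Draw $\mathcal U$, independently of $H$, from the $M\times M$ circular orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. Define a self-adjoint matrix $\Theta$ over $\mathbb F$ by $\mathcal U=(\Theta-i\gamma)(\Theta+i\gamma)^{-1}$. Put $H_\Theta=H+J\Theta J^\dagger$. Its spectrum is almost surely simple.

Let $H_\Theta\psi=E\psi$ with $\|\psi\|=1$. Put $u=J^\dagger\psi$ and $b=\gamma^{-1/2}(\Theta+i\gamma)u$. Then $\psi=G(E)Wb$ and
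$$S_0(E)b=b-2i\sqrt\gamma\,u=\mathcal Ub.$$
Conversely, any non-zero solution of $S_0(E)b=\mathcal Ub$ gives the eigenvector $G(E)Wb$ of $H_\Theta$. By (10), the delay of this wave is
$$t=\frac{b^\dagger Qb}{b^\dagger b}=\frac{2\gamma}{\|\Theta u\|^2+\gamma^2\|u\|^2}\le\frac{4g}{\|u\|_\Theta^2},\qquad\text{where }\ \|u\|_\Theta^2=\|u\|^2+\|\Theta u\|^2.\tag{19}$$
Let $n_\Theta$ be the number of eigenvectors of $H_\Theta$ with $t>\tau/2$.

The unitary matrix $\mathcal U^{-1}S_0(E)$ has eigenphases $\phi_j(E)$ and orthonormal eigenvectors $b_j(E)$ that are analytic in real $E$ [18]. They satisfy $\phi_j'=b_j^\dagger Qb_j=:t_j$. Replacing $\mathcal U$ by $e^{i\vartheta}\mathcal U$ preserves its law and turns the eigenvalue condition into $\phi_j(E)=\vartheta\bmod2\pi$. Averaging over $\vartheta$ gives
$$\langle n_\Theta\rangle_{\mathcal U}=\int\frac{dE}{2\pi}\Big\langle\sum_jt_j\,\mathbf 1_{t_j>\tau/2}\Big\rangle_{\mathcal U}.\tag{20}$$

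Fix $E$ and pick $j$ at random. Then $t_j$ is distributed as $\sum_k\tau_k|o_k|^2$, with $o$ uniform on the unit sphere of $\mathbb F^M$. For $\beta=2$ this holds because $\mathcal U^{-1}S_0$ is Haar distributed. For $\beta=1$ take a symmetric unitary square root of $S_0$. The vectors $S_0^{1/2}b_j$ are the eigenvectors of $S_0^{1/2}\mathcal U^{-1}S_0^{1/2}$, which belongs to the circular orthogonal ensemble, so up to phases they are real and uniform. The symmetrized delay matrix $S_0^{1/2}QS_0^{-1/2}=-iS_0^{-1/2}S_0'S_0^{-1/2}$ of [14] is Hermitian and symmetric, hence real, and the claim follows.

The sphere is covered by $5^{\beta M}$ caps of chordal radius $1/2$, so $\operatorname{Prob}(|o_1|^2\ge1/2)\ge5^{-\beta M}$. The average on the right of (20) is therefore at least $\frac12\,5^{-\beta M}M\tau_1\mathbf 1_{\tau_1>\tau}$. Hence
$$\mathcal N(\tau)\le2\cdot5^{\beta M}\langle n_\Theta\rangle_{\mathcal U}.\tag{21}$$

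*Step 2: small components are rare.* Fix $\Theta$, and choose one of the $N$ eigenvectors of $H_\Theta$ at random. We claim that, uniformly in $\Theta$,
$$\operatorname{Prob}\big(\|u\|_\Theta\le r,\ \|H\|\le3\big)\le e^{CM}\big(r^2N/M\big)^{\beta M/2}.\tag{22}$$
We may assume $r^2\le M/N\le1/4$, since otherwise the bound is trivial.

Write $H_\Theta=O\Lambda O^\dagger$, with the columns of $O$ in random order and with random phases (signs if $\beta=1$). Let $\Lambda=\operatorname{diag}(E,\Lambda')$. Given $\Lambda$, the density of $O$ with respect to Haar measure is proportional to $\exp(\frac{\beta N}2\operatorname{Tr}\Theta J^\dagger H_\Theta J)$. Decompose the first $M$ rows of $O$ as
$$J^\dagger O=(u,\ V_u\Omega),\qquad V_u=(1-uu^\dagger)^{1/2}=1-\kappa uu^\dagger,\quad0<\kappa\le1,$$
where $\Omega$ is an $M\times(N-1)$ matrix with orthonormal rows. Under Haar measure, right invariance makes $\Omega$ independent of $u$, and $u$ has density proportional to $(1-\|u\|^2)^{\beta(N-M)/2-1}$. With $A=\Omega\Lambda'\Omega^\dagger$ we have
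$$\Theta+J^\dagger HJ=J^\dagger H_\Theta J=E\,uu^\dagger+V_uAV_u.\tag{23}$$
Thus, given $(\Lambda,\Omega)$, the vector $u$ has density proportional to $e^{f(u)}$ on the unit ball, where
$$\begin{aligned}f(u)={}&\Big(\frac{\beta(N-M)}2-1\Big)\ln(1-\|u\|^2)\\&+\frac{\beta N}2\Big[E\,u^\dagger\Theta u-2\kappa\operatorname{Re}(u^\dagger A\Theta u)+\kappa^2(u^\dagger Au)(u^\dagger\Theta u)\Big].\end{aligned}$$

On the event in (22) we have $|E|=|\psi^\dagger H\psi+u^\dagger\Theta u|\le4$. Also $V_u^{-1}=1+\kappa'uu^\dagger$ with $0<\kappa'\le1$, and $\|V_u^{-1}\|^2\le4/3$. Solving (23) for $A$ gives
$$\|A-\Theta\|\le2\|u\|\,\|\Theta u\|+\|u\|^3\|\Theta u\|+\tfrac43\,\|J^\dagger HJ-Euu^\dagger\|\le7.$$
The two conditions $|E|\le4$ and $\|A-\Theta\|\le7$ involve only $(\Lambda,\Omega)$. It therefore suffices to bound the conditional probability of $\|u\|_\Theta\le r$ when they hold.

Under these conditions $\|Av\|\le8\|v\|_\Theta$ for all $v$. Hence $|f(v)|\le CN\|v\|_\Theta^2\le CM$ throughout the ellipsoid $\|v\|_\Theta^2\le M/N$. The smaller ellipsoid $\|v\|_\Theta\le r$ occupies the fraction $(r^2N/M)^{\beta M/2}$ of its volume. This proves (22).

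By (19), every eigenvector counted by $n_\Theta$ has $\|u\|_\Theta^2\le8g/\tau$. Combining (21) with (22) at $r^2=8g/\tau$ gives (18). ∎

*Proof of Theorem 1(i).* The case $x=1$ is trivial, so let $x<1$. Choose $\tau=C_0(gN/M)\,x^{\alpha-1}$. The right side of (18) then equals $Nx^\alpha$, and $\gamma\le2g\le\tau$. Every $\Gamma_A$ in (3) has
$$\sum_l\min(\gamma_l,3)\le3\min(s,L)=3Mx/g.$$
When $\|H\|\le3$, inequality (13) thus gives $L_a^{\max}\le72\,\mathcal N(\tau)+CNx^\alpha$. The event $\|H\|>3$ has probability at most $Ce^{-cN}$ [19], and on it we use $L_a\le N$. Averaging gives (5). ∎

**Construction of the absorbers.** We now prove Theorem 1(ii). We couple the absorbers to narrow levels in well-separated energy windows, and use passivity to show that the rest of the cavity cannot push the resulting zeroes back.

Besides the bound on $\|H\|$ just quoted, we use three known facts. A standard Gaussian matrix has independent centred Gaussian entries in $\mathbb F$ of mean square modulus one.

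* There is $C_1\ge7$ such that a standard Gaussian $M\times\ell$ matrix with $\ell\le M$ has squared norm at most $C_1M$ with probability at least $1/2$ [20].
* For $M\le cN$, a standard Gaussian $M\times N$ matrix has least singular value at least $\sqrt N/2$ with probability at least $1-Ce^{-cN}$ [20].
* The number $\nu(I)$ of eigenvalues of $H$ in any interval $I$ satisfies $\langle\nu(I)(\nu(I)-1)\rangle\le(CN|I|)^2$ [21, Theorem 2].

We shall discard five events, each of probability at most $\delta$. Replacing $\delta$ by $\delta/5$ then gives the statement.

*Step 1: parameters.* Put $y=\min(1,g/M)\ge1/M$, and define
$$(\ell,\theta)=\begin{cases}\big(1,\ (x/y)^{1-\alpha}\big),&x\le y,\\ \big(\lfloor x/y\rfloor,\ 1\big),&x>y.\end{cases}$$
We shall use $\ell$ absorbers. In the second case $x/y=\min(M/g,s,L)$, so in both cases $\ell\le\min(L,M)$. Further put
$$\epsilon=\frac{4C_1\theta M}{gN},\qquad\eta=100\,\epsilon,\qquad d=q\eta,\qquad n_0=Ny\,\theta^{\beta M/2},\tag{24}$$
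where $q$ is an integer, depending only on $\delta$, with $28/(\delta q)+16/q^2\le0.01$. In both cases the definitions and (7) give
$$n_0\ell\ge\frac{Nx^\alpha}{2e},\qquad\eta\,n_0\ell\le400\,C_1\frac{Mx}g\le400\,C_1s.\tag{25}$$
We also have $n_0\ge\min(Nx^\alpha/e,\ N/M)$. Taking $C_\delta$ large in (6), we may thus assume that $\epsilon\le1$ and that $n_0$ is as large as we need.

*Step 2: levels and their amplitudes.* We choose a reference Hamiltonian $H_*$ and assign to each of its eigenvectors $\psi$ a channel amplitude $w(\psi)\in\mathbb F^M$.

* If $\gamma\le1$, take $H_*=H$ and $w(\psi)=W^\dagger\psi$.
* If $\gamma>1$, let $H_*$ be the lower right block of $H$, of size $N-M$. Extend its eigenvectors by zero entries, and put $w(\psi)=\gamma^{-1/2}J^\dagger H\psi$.

In both cases the amplitudes are the columns of a matrix $T\zeta$, where $T$ is $M\times M$ and $\zeta$ is standard Gaussian and independent of the eigenvalues of $H_*$. For $\gamma>1$ this holds with $T=(\gamma N)^{-1/2}$, because the off-diagonal block of $H$ is independent of $H_*$. For $\gamma\le1$ we realize the first $M$ rows of the Haar distributed eigenvector matrix as $(\zeta\zeta^\dagger)^{-1/2}\zeta$, so that $T=\sqrt\gamma\,(\zeta\zeta^\dagger)^{-1/2}$. Since $\min(\gamma,1/\gamma)\le1/g$, outside an event of probability $\delta$ we have
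$$\|H_*\|\le3,\qquad\|T\|^2\le4/(gN).\tag{26}$$
This event enters only through a union bound; we do not condition on it.

*Step 3: choice of windows.* Cover $[-3,3]$ by at most $7/\epsilon$ consecutive intervals of length $\epsilon$, and let $\nu_i$ be the numbers of eigenvalues of $H_*$ in them. Call an interval *rich* if $\nu_i\ge\ell$. The other intervals hold at most $7(\ell-1)/\epsilon\le N/4$ levels in total. On (26), the rich intervals therefore hold at least $N/2$ levels.

The third fact applies to $H_*$ after a bounded rescaling. With Markov's inequality it gives $\sum_i\nu_i^2\le C\delta^{-1}N(1+N\epsilon)$ outside an event of probability $\delta$. Since $N\epsilon\le4C_1/y$, the Cauchy–Schwarz inequality shows that there are at least $c\delta Ny$ rich intervals. Retain those whose index lies in the most frequent residue class modulo $100q$. At least $c\delta Ny/q$ remain, and their centres are at least $d$ apart.

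In each retained interval take the lowest $\ell$ levels. Call the interval *dark* if the corresponding $M\times\ell$ block of $\zeta$ has squared norm at most $C_1\theta M$. Given the eigenvalues, these events are independent. Shrinking a set in $\mathbb R^k$ by a factor $\lambda\le1$ multiplies its centred Gaussian measure by at least $\lambda^k$. Each interval is therefore dark with probability at least $\frac12\theta^{\beta M\ell/2}$, which equals $\frac12\theta^{\beta M/2}$ because $\ell=1$ or $\theta=1$.

By Chebyshev's inequality, outside an event of probability $\delta$ there are at least
$$n=\lfloor c'_\delta n_0\rfloor$$
dark intervals. Here $c'_\delta>0$ is a sufficiently small constant, chosen before $C_\delta$. The first $n$ dark intervals are our windows.

For window $m$, let $e_m$ be its centre, $\Lambda_m$ the diagonal matrix of its $\ell$ chosen levels, and $\Psi_m$ the $N\times\ell$ matrix of their eigenvectors. Let $\zeta_m$ be its block of $\zeta$ divided by $\sqrt{C_1\theta M}$. The amplitudes of $\Psi_m$ form the matrix
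$$w_m=\sqrt\epsilon\;\hat T\zeta_m,\qquad\hat T=\tfrac12\sqrt{gN}\,T,\tag{27}$$
where $\|\zeta_m\|\le1$, and $\|\hat T\|\le1$ on (26). The absorbers are
$$\mathcal A=(1-JJ^\dagger)\mathcal A_0,\qquad\mathcal A_0=\sqrt\eta\,\sum_{m=1}^n\Psi_m.\tag{28}$$
They have entries in $\mathbb F$ and satisfy $W^\dagger\mathcal A=0$. By (25), $\operatorname{Tr}\Gamma_A\le\eta n\ell\le s$ when $c'_\delta$ is small, so (3) holds. We write $\mathcal A=\mathcal A_0-W\xi$. Here $\xi=\gamma^{-1}\sqrt\eta\sum_mw_m$ for $\gamma\le1$, and $\xi=0$ for $\gamma>1$.

*Step 4: the windows interact weakly.* Condition on the eigenvalues and on which intervals are dark. The $\zeta_m$ are then independent, and their laws are invariant under rotations of $\mathbb F^M$. We claim that for real numbers $a_m$
$$\Big\langle\Big\|\sum_ma_m\zeta_m\Big\|\Big\rangle\le6\Big(\sum_ma_m^2\Big)^{1/2}.\tag{29}$$
Indeed, for unit vectors $v\in\mathbb F^M$ and $v'\in\mathbb F^\ell$, the vector $\zeta_mv'$ is isotropic and has length at most one. Hence $\langle\exp(\lambda\operatorname{Re}v^\dagger\zeta_mv')\rangle\le\exp(\lambda^2/(2\beta M))$. Let $v,v'$ run over $\frac14$-nets of the two spheres, giving at most $9^{2\beta M}$ pairs. The norm in (29) is at most twice the maximum of $\sum_m a_m\operatorname{Re}v^\dagger\zeta_mv'$ over these pairs. The mean of that maximum is at most $(4\ln9\,\sum_m a_m^2)^{1/2}$, which proves (29).

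Separation of the centres gives $\sum_{k\ne m}(e_m-e_k)^{-2}\le4/d^2$. We also have the classical identity
$$\sum_m\Big(\sum_{k\ne m}\frac1{e_m-e_k}\Big)^2=\sum_m\sum_{k\ne m}\frac1{(e_m-e_k)^2},$$
in which the cross terms cancel in triples. Together with (29), these show that the quantities
$$\omega_m=\Big|\sum_{k\ne m}\frac1{e_m-e_k}\Big|+\Big\|\sum_{k\ne m}\frac{\zeta_k}{e_m-e_k}\Big\|$$
satisfy $\langle n^{-1}\sum_m\omega_m\rangle\le14/d$. Outside an event of probability $\delta$, at least $n/2$ windows therefore have $\omega_m\le28/(\delta d)$. Call these windows *good*.

By (29), outside a last event of probability $\delta$ we also have $\|\sum_m\zeta_m\|\le6\sqrt n/\delta$. Using $g\gamma\ge1/2$ and $n\le c'_\delta Ny$, we obtain
$$\|\xi\|\le\frac{60\,\epsilon\sqrt n}{\gamma\delta}\le\frac C\delta\Big(\frac{c'_\delta M^2y}N\Big)^{1/2}\le\frac14\tag{30}$$
for small $c'_\delta$. The last inequality uses $M^2y=M\min(M,g)\le N$. This is the only place where that hypothesis is needed.

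*Step 5: locating the zeroes.* For $\operatorname{Im}z>0$ put $F(z)=i\mathcal A^\dagger G(z)\mathcal A$. Then
$$\det(z-\mathcal H-i\Gamma_A)=\det(z-\mathcal H)\,\det\big(1-F(z)\big).$$
Thus the roots of $\det(1-F)$ in the upper half-plane are the complex conjugates of the zeroes below the axis. Define
$$F_0(z)=i\eta\sum_m(z-\Lambda_m)^{-1},\qquad p(z)=\sqrt\eta\,\sum_mw_m(z-\Lambda_m)^{-1}.$$

Let $K=W^\dagger(z-H)^{-1}W$ and $\Phi=(1+iK)^{-1}$. The Hermitian part of $iK$ is non-negative, so $\|\Phi\|\le1$ and $\|1-\Phi\|\le1$. The resolvent identity gives
$$G=(z-H)^{-1}-i(z-H)^{-1}W\Phi W^\dagger(z-H)^{-1},\qquad iW^\dagger GW=1-\Phi.$$
For $\gamma\le1$, substituting $\mathcal A=\mathcal A_0-W\xi$ yields
$$F-F_0=p(\bar z)^\dagger\Phi\,p(z)-i\xi^\dagger\Phi\,p(z)-i\,p(\bar z)^\dagger\Phi\,\xi+\xi^\dagger(1-\Phi)\xi.$$
For $\gamma>1$, block inversion of $z-\mathcal H$ yields $F-F_0=p(\bar z)^\dagger(1-\Phi)\,p(z)$. In both cases
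$$\|F-F_0\|\le\big(\|p(\bar z)\|+\|\xi\|\big)\big(\|p(z)\|+\|\xi\|\big).\tag{31}$$

Let $m$ be good, and let $z$ lie on the circle $|z-e_m-i\eta|=\eta/2$. For $k\ne m$ we have
$$\big\|(z-\Lambda_k)^{-1}-(e_m-e_k)^{-1}\big\|\le\frac{4\eta}{(e_m-e_k)^2},$$
and the same holds for $\bar z$. By the choice of $q$, the other windows therefore contribute at most $\eta\omega_m+16\eta^2/d^2\le0.01$ to $F_0(z)$. By (27), they contribute at most $0.001$ to each of $p(z)$ and $p(\bar z)$.

Since $\operatorname{Im}z\ge\eta/2$, window $m$ itself contributes at most $2\sqrt{\epsilon/\eta}=0.2$ to each of $p(z)$ and $p(\bar z)$. Its term in $F_0$ differs from $i\eta/(z-e_m)$ by at most $2\epsilon/\eta=0.02$. With (30) and (31) we conclude that, on the circle,
$$\Big\|F(z)-\frac{i\eta}{z-e_m}\Big\|\le0.03+(0.451)^2<\frac13\le\Big|1-\frac{i\eta}{z-e_m}\Big|.$$

The linear interpolation between $1-F(z)$ and the scalar matrix $1-i\eta/(z-e_m)$ is thus invertible on the circle. By the argument principle, $\det(1-F)$ has exactly $\ell$ roots inside. The discs of different windows are disjoint, so at least $n\ell/2$ zeroes lie below the real axis, at depths between $\eta/2$ and $3\eta/2$. By (25) this number is at least $c_\delta Nx^\alpha$. ∎

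**Conclusions.** Under the conditions (6), we have found the order of the largest number of S-matrix zeroes that designed absorbers can bring below the real axis of a GOE or GUE cavity. Compared with an absorber placed independently of the cavity, design replaces an exponentially small fraction by a power law. At fixed $M$ and weak coupling it also lowers the CPA threshold by a factor of the order $N$.

Design cannot overcome the competition with the open channels. Bringing down a fixed fraction of all zeroes requires both the number of absorbers and their total strength to be at least of the order $M/g$. Since $L_a$ also counts the non-decaying modes of $\mathcal H+i\Gamma_A$, the same bounds apply to the number of modes that a gain $\Gamma_A$ can bring to the linear lasing threshold.

Three questions remain open. We have not determined the constants in Theorem 1. The upper bound concerns the total count, so it allows a larger fraction within a narrow energy window. Finally, the vectors (28) generally extend over the whole cavity. The upper bound covers absorbers confined to a few sites, but we do not know how closely they can approach it.
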